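# CROSS-EPOCH INTERACTIONS FROM ONE WEIGHT PER VISIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing a training example perturbs every update that uses it. Anonymous (2026) shows that the mean squared derivative of the final parameters decomposes over pairs of these visits. Under random reshuffling, it is at most the number of epochs times the sum of the single-visit energies, and this factor is attained. We reprove these results at full strength by giving each visit its own replacement weight. The visit contributions become the partial derivatives of one function, and the full response is its derivative along the diagonal. No tangent recurrence or moment matrix is needed. Sharpness follows from the symmetry of a product, realized by SGD on a fixed quadratic problem. The gain is modest, since the original proof is already short and separating shared weights is a classical device. For the sum-over-visits formula alone, we do not improve on the shortest earlier derivations.

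## 1 INTRODUCTION

Trajectory-based data attribution measures the effect of an example by differentiating through the updates that trained a model (Hara et al., 2019; Bae et al., 2024). With several epochs, one example enters several updates, and their effects may align or oppose each other.

Anonymous (2026) measures the combined effect by the *finite-horizon stability dimension* (FHSD). The main theorem of that paper expands FHSD over pairs of visits, and a companion proposition gives a sharp bound on the total. The proof derives a recurrence for the response, solves it, forms its second-moment matrix and takes a trace. For sharpness, it prescribes a time-dependent forcing that offsets the contraction remaining after each visit.

The recurrence arises because one interpolation weight controls all visits at once. We let the weights vary separately, so that each computation involves a single perturbed update.

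This note provides the following:

- A proof of the visit-pair decomposition using only the chain rule and bilinearity (Theorem 2).
- A proof of the epoch-count bound in which sharpness comes from symmetry. The example is an actual training problem, and it works for every number of epochs and every shuffle (Proposition 3).
- An analogue for complete replacements that does not require differentiable updates (Corollary 4).

Items 1–3 are numbered as in the source paper. Appendix A delimits the simplification, and Appendix B contains complete proofs.

## 2 RELATED WORK

**Sums over visits.** Hara et al. (2019, Section 5) add propagated single-visit effects to define a multi-epoch influence estimator. Bae et al. (2024, Section 3.1) obtain this sum as an exact derivative by following paths in the computation graph. Theirs is the closest earlier argument to ours. Wang et al. (2025) attach a weight to one occurrence of an example, which gives the partial derivative used below. Schioppa et al. (2023) allow vector-valued, time-dependent perturbations and describe the response recursively. Mlodozeniec et al. (2025) also work with the tangent recurrence.

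**Separating shared weights.** Copying a shared parameter at each time step and adding the derivatives in the copies is the standard explanation of backpropagation through time (Werbos, 1990; Goodfellow et al., 2016, Section 10.2.2). Kaissis et al. (2026) use the resulting sum to resolve influence over the loops of a weight-tied transformer. We borrow the device for the replacement weight.

**Interactions across epochs.** FHSD, its visit-pair decomposition and the sharp bound are due to Anonymous (2026). A related split into same-epoch and cross-epoch terms appears in the variance analysis of multi-epoch linear regression by Yan et al. (2025). Our corollary uses the classical telescoping over hybrid trajectories, known in numerical analysis as Lady Windermere's fan (Hairer et al., 1993).

## 3 PROBLEM SETUP

Fix data $z_1,\dots,z_n$, an initialization $w_0\in\mathbb R^p$, step sizes $\eta_t$ and batches $B_t\subseteq[n]$ of sizes $b_t$, for $0\le t<T$. Training follows $w_{t+1}=U_t(w_t)$, where

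$$U_t(w)=w-\eta_t\Big(\frac1{b_t}\sum_{j\in B_t}\nabla\ell(w,z_j)+\lambda_{\rm wd}w\Big).$$

A candidate is an index $i$ together with a replacement $z_i'$, drawn from an arbitrary law. The expectation $\mathbb E$ averages over the candidate with everything else fixed. It is the conditional expectation $\mathbb E[\,\cdot\mid\mathcal F]$ of the source paper. We omit the candidate from the notation.

### 3.1 Replacing an example

Let $J=\{t:i\in B_t\}$ be the set of visits, and put

$$\xi_t(w)=\frac n{b_t}\mathbf 1\{t\in J\}\big[\nabla\ell(w,z_i')-\nabla\ell(w,z_i)\big],\qquad \xi_t=\xi_t(w_t).$$

Training with $(1-\alpha)\ell(\cdot,z_i)+\alpha\ell(\cdot,z_i')$ as the $i$th loss produces final parameters $w_T^{(\alpha)}$. The scaled response is $g_T=n\,\partial_\alpha w_T^{(\alpha)}|_{\alpha=0}$.

We assume that each gradient used at step $t$, including that of the replacement, is defined near $w_t$ and differentiable at $w_t$. The twice continuously differentiable losses of the source paper satisfy this assumption. Write $A_t=DU_t(w_t)$. The contribution of step $s$ is

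$$v_s=-\eta_s\Phi_{T,s+1}\xi_s,\qquad \Phi_{T,s+1}=A_{T-1}\cdots A_{s+1},\qquad\Phi_{T,T}=I.$$

In particular, $v_s=0$ for $s\notin J$.

### 3.2 Giving each visit its own weight

For $a=(a_0,\dots,a_{T-1})\in\mathbb R^T$, define $\Theta(a)=x_T$ by

$$x_0=w_0,\qquad x_{t+1}=U_t(x_t)-\frac{a_t\eta_t}{n}\,\xi_t(x_t).\tag{1}$$

This is training with replacement weight $a_t$ at step $t$. The original interpolation is the diagonal $w_T^{(\alpha)}=\Theta(\alpha\mathbf 1)$, where $\mathbf 1=e_0+\dots+e_{T-1}$ is the sum of the coordinate vectors.

## 4 CROSS-EPOCH INTERACTIONS AS PARTIAL DERIVATIVES

### 4.1 From coordinate directions to visit pairs

**Definition 1 (FHSD; Anonymous, 2026).** For a matrix $M\succeq0$ that does not depend on the candidate, set

$$D_T(M)=\mathbb E[g_T^\top Mg_T],\qquad D_T^{\rm diag}(M)=\sum_{s<T}\mathbb E[v_s^\top Mv_s].$$

**Theorem 2 (Visit-pair decomposition).** *In the setting of Section 3, let $\mathbb E\|\xi_t\|^2<\infty$ for all $t<T$. Then*

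$$g_T=\sum_{s<T}v_s,\qquad D_T(M)=\sum_{s,u<T}\mathbb E[v_s^\top Mv_u].\tag{2}$$

The linear map $nD\Theta(0)$ sends $e_s$ to $v_s$ and sends $\mathbf 1$ to $g_T$. The first identity is therefore the image of $\mathbf 1=\sum_se_s$, and the second follows by expanding a square (Appendix B.1).

### 4.2 Why is the epoch count attained?

**Proposition 3 (Cross-epoch energy bound).** *Under the hypotheses of Theorem 2, suppose that no index belongs to more than $K$ batches. Then, for all $M\succeq0$,*

$$0\le D_T(M)\le K\,D_T^{\rm diag}(M).$$

*For $E$ epochs of random reshuffling, one may take $K=E$. Moreover, for each $\rho\in(0,1)$, each $n$ and each batch size $b$ dividing $n$, there is a scalar quadratic training problem with $U_t(w)=\rho w$ such that*

$$D_T(1)=E\,D_T^{\rm diag}(1)>0$$

*for every $E\ge1$ and every sequence of shuffles.*

For the loss $zw^2/2$, an update multiplies $w$ by a scalar. Scalars commute, so an early visit has the same effect as a late one, however strong the contraction (Appendix B.2).

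### 4.3 From derivatives to complete replacements

We can also move from $0$ to $\mathbf 1$ one coordinate at a time. Put

$$a^{(s)}=\sum_{s\le t<T}e_t,\qquad \delta_s=n\big[\Theta(a^{(s)})-\Theta(a^{(s+1)})\big],\qquad \Delta=n\big(w_T^{(1)}-w_T\big).$$

Thus $\delta_s$ is the scaled effect of starting the replacement at step $s$ rather than $s+1$.

**Corollary 4 (Complete replacement).** *Suppose that the runs $\Theta(a^{(s)})$ are defined, that $\mathbb E\|\delta_s\|^2<\infty$ for all $s<T$, and that no index belongs to more than $K$ batches. The update maps need not be differentiable. Then $\Delta=\sum_{s<T}\delta_s$, and for all $M\succeq0$,*

$$\mathbb E[\Delta^\top M\Delta]=\sum_{s,u<T}\mathbb E[\delta_s^\top M\delta_u]\le K\sum_{s<T}\mathbb E[\delta_s^\top M\delta_s].$$

*No constant smaller than $E$ is valid for all reshuffled runs with $E$ epochs.*

Unlike $v_s$, the vectors $\delta_s$ depend on runs away from the base path. The corollary describes retraining exactly but does not give a cheap estimator for it.

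## 5 CONCLUSION

The single function $\Theta$ accounts for the decomposition, the bound and its sharpness. Its derivative is linear, it depends on at most $E$ coordinates under reshuffling, and it can be symmetric in those coordinates.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been independently reviewed or machine-checked.

## A COMPARISON WITH EARLIER PROOFS

Table 1 compares the two proofs step by step.

Table 1: Steps in the proofs of Theorem 2 and Proposition 3.

| Claim | Anonymous (2026), Appendices A.2, B.2, B.4 | This note |
|---|---|---|
| Sum over visits | Derive an inhomogeneous recurrence and solve it | Evaluate one linear map on $\mathbf 1=\sum_se_s$ |
| Sum over pairs | Form outer products and moment matrices, then take a trace | Expand a bilinear form |
| Upper bound | Sum-of-squares identity | Cauchy–Schwarz, which is equivalent |
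| Sharpness | Prescribe a forcing at each time, with no loss function given | Differentiate a symmetric product arising from a fixed loss |

The clearest gain is in the last row. The source paper chooses $\xi_s=-v/(\eta_s\rho^{E-1-s})$ so that every contribution equals a given number $v$. Our example needs no choice depending on $s$ or $E$, and it shows that equality occurs within the training model itself. For $n=b=1$, it generates exactly their sequence with $\eta_s=1$ and $v=-\rho^E$.

In the first row we fall short of a strict improvement over all earlier work. Our argument is a precise form of the computation-graph derivation of Bae et al. (2024), and it is no shorter. The classical variation-of-constants solution of the recurrence also has comparable length. The saving in the second row is routine.

## B PROOFS

The proofs use no result from the cited papers.

### B.1 Proof of Theorem 2

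Each step of (1) is differentiable in $(x_t,a)$ at $(w_t,0)$. By the chain rule, the linear map $V=nD\Theta(0)$ exists.

For $a=\alpha e_s$, only step $s$ differs from base training, and that step starts at $w_s$. Hence

$$\Theta(\alpha e_s)=(U_{T-1}\circ\dots\circ U_{s+1})\Big(w_{s+1}-\frac{\alpha\eta_s}{n}\xi_s\Big).$$

Differentiating at $\alpha=0$ gives $Ve_s=v_s$. Therefore $g_T=V\mathbf 1=\sum_sv_s$.

Each $v_s$ is a fixed matrix times $\xi_s$, so it is square integrable and every $v_s^\top Mv_u$ is integrable. Taking expectations in $g_T^\top Mg_T=\sum_{s,u}v_s^\top Mv_u$ proves (2). ∎

The matrix version stated in the source paper's appendix follows by expanding $g_Tg_T^\top$ in the same way.

### B.2 Proof of Proposition 3

**The bound.** Write $\|x\|_M=\|M^{1/2}x\|$. Since $g_T=\sum_{s\in J}v_s$ and $|J|\le K$, the triangle and Cauchy–Schwarz inequalities give

$$0\le\|g_T\|_M^2\le\Big(\sum_{s\in J}\|v_s\|_M\Big)^2\le K\sum_{s<T}\|v_s\|_M^2.\tag{3}$$

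Now take expectations. Under reshuffling, an index is visited once in each epoch, so $|J|=E$.

**Equality.** Take

$$\ell(w,z)=\tfrac12zw^2,\qquad z_1=\dots=z_n=1-\rho,\qquad z_i'=1,\qquad w_0=\eta_t=1,\qquad\lambda_{\rm wd}=0.$$

Then $U_t(w)=\rho w$ and $\xi_t(w)=(n/b)\mathbf 1\{t\in J\}\rho w$, so (1) gives

$$\Theta(a)=\rho^T\prod_{s\in J}\Big(1-\frac{a_s}{b}\Big).\tag{4}$$

For every candidate, the $E$ contributions $v_s=n\,\partial_{a_s}\Theta(0)$ with $s\in J$ all equal $v=-n\rho^T/b\ne0$. Thus $D_T(1)=E^2v^2$ and $D_T^{\rm diag}(1)=Ev^2$. ∎

### B.3 Proof of Corollary 4

Since $a^{(0)}=\mathbf 1$ and $a^{(T)}=0$, the sum $\sum_s\delta_s$ telescopes to $\Delta$. If $s\notin J$, then $a_s$ does not affect (1), so $\delta_s=0$. Expanding the square gives the pair identity. Applying (3) with $(\Delta,\delta_s)$ in place of $(g_T,v_s)$ and taking expectations gives the bound.

For the last claim, use (4) with $M=1$, $n=b\ge2$ and $q=1-1/b$. The nonzero $\delta_s$ are $-\rho^Tq^k$ for $k=0,\dots,E-1$. The ratio of the full energy to the sum of the single-visit energies is therefore

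$$\frac{\big(\sum_{k<E}q^k\big)^2}{\sum_{k<E}q^{2k}},$$

which tends to $E$ as $b\to\infty$. ∎
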